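\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\title{Costly Data Sharing with a Bayesian Competitor under Scaling Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A content firm may pay a GenAI competitor to accept its data, because the competitor then buys less data from experts. Taitler, Madmon, Tennenholtz and Ben-Porat found this effect for bilinear traffic functions. We derive it from the competitor's learning curve. Our competitor is Bayesian, buys i.i.d.\ records at a linear price, and places its order knowing the firm's sharing policy but not yet the shared content. We assume that log-likelihood ratios have light tails (bounded logits suffice) and that the excess cross-entropy obeys a scaling law with exponent $\beta\in(0,1)$. The prior and the model class are otherwise arbitrary. Sharing raw records never raises the competitor's final loss, but sharing a \emph{model trained on those records} can. Every window of small expert prices, of a fixed logarithmic width, contains an interval of prices at which a shared model raises the final excess loss by a constant factor. The factor and the width depend only on $\beta$ and the tail constant. At these prices the firm is willing to pay to share. We also show that the factor is asymptotically at most $1+\beta$, that this ceiling is sharp, and that the theorem extends neither to $\beta=1$ nor to all small prices. For Gaussian priors with a power-law spectrum, we compute the best limiting factor exactly.
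\end{abstract}

\section{Introduction}

Generative AI (GenAI) platforms need data, and much of it belongs to firms with which they compete for users. One would expect such a firm to charge for its data. Taitler, Madmon, Tennenholtz and Ben-Porat \cite{TMTB} showed that the payment can go the other way. In their game the platform can also buy data from experts. Shared data discourages this purchase so strongly that the platform ends up with a worse product, and the firm is willing to pay for that outcome. They call this \emph{costly data sharing}.

Their analysis uses bilinear traffic functions, under which the platform buys all the expert data or none. It is not clear that the effect survives when quality comes from statistical learning, and the first check is discouraging. If the firm hands over a thousand records of the kind that experts sell, the platform buys at most a thousand fewer, and its model is no worse.

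A firm need not share raw records, however. It can share a summary of them, or a model that it has trained. The effect of such an object appears to depend on the platform's prior, its architecture and the structure of the data, about which little is known. What we do observe is a \emph{scaling law}: the reducible loss after $x$ records falls roughly like $x^{-\beta}$, with reported exponents such as $0.095$ and $0.28$ \cite{Kaplan,Hoffmann}. This leads to our question. Can one tell from a competitor's learning curve that it can be weakened by giving it something useful?

\paragraph{Our Contribution}
We answer this question for Bayesian learners. We keep the two-stage game of \cite{TMTB}, and let traffic be determined by the platform's cross-entropy in a general learning problem with i.i.d.\ records. The platform knows how the shared object is produced and uses it optimally, so no deception is involved. It fixes the size of its expert order before it sees the object.

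\begin{theorem}[informal version of Theorem \ref{thm:main}]
Suppose that log-likelihood ratios have light tails and that GenAI's excess loss obeys a scaling law with exponent $\beta\in(0,1)$. There are $\delta>0$ and $K>1$, depending only on $\beta$ and the tail constant, such that every window $[\bar c/K,\bar c]$ of sufficiently small expert prices contains an interval on which:
\begin{itemize}[noitemsep,leftmargin=*]
\item The firm can raise GenAI's final excess loss by a factor of at least $1+\delta$ by giving it a trained model.
\item Training this model takes at most $K$ times as many records as GenAI would otherwise buy.
\end{itemize}
\end{theorem}

The reason is that models depreciate and records do not. A batch of $n$ records is worth $n$ records to a learner of any larger size. A suitably trained model is worth order $n$ records to a small learner, but a large learner can almost reproduce it, and what is left to learn from it shrinks at the \emph{parametric} rate. When $\beta<1$, this rate is faster than the decay of the learning curve. The model therefore rewards GenAI for staying small, and at some prices GenAI does so. We then study the consequences and limits of this result.
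\begin{itemize}[leftmargin=*]
\item \textbf{Costly Data Sharing (Proposition \ref{prop:costly}).} At the expert prices of the theorem, and for a range of negative transfers, the firm pays to share in equilibrium and both players strictly gain.
\item \textbf{Maximal Willingness to Pay (Proposition \ref{prop:ceiling}).} As prices vanish, no policy raises the loss by more than a factor $1+\beta$. This is sharp for every $\beta\in(0,1)$.
\item \textbf{Sensitivity (Propositions \ref{prop:gauss} and \ref{prop:limits}).} For Gaussian power-law priors the effect occurs at all small prices, and we find its exact limiting size. In general there are exceptional prices, and at $\beta=1$ the effect can vanish.
\end{itemize}

\paragraph{Related Work}
The closest work is \cite{TMTB}, from which we take the game and the question. The idea that an incumbent may license a technology to discourage a rival's research is due to Gallini \cite{Gallini}. In production theory, an input whose cheaper supply lowers output is called inferior \cite{Bear}, and Liang, Mu and Syrgkanis \cite{LMS} study the related normality of demand for Gaussian information. Matyskov\'a and Montes \cite{MM} study a sender whose disclosure pre-empts costly learning under an entropy-based cost. To our knowledge, no earlier result derives the existence of a harmful, truthful gift from the shape of a learning curve.

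Other work on data exchange studies incentives among competitors \cite{GT,TK,CGL} and free riding in data collection \cite{HPY}. Dasaratha, Ortner and Zhu \cite{DOZ} show that an incumbent may degrade its model to deter distillation, whereas our firm wants its model to be used. Milchtaich \cite{Mil} shows that an information seller cannot gain from free disclosure to a buyer who solves a decision problem. Our firm has a different objective, as it profits from the buyer's errors.

Our proof uses tools from statistical learning theory. The first step of Lemma \ref{lem:model} is an argument of Haussler and Opper \cite{HO}. Its accuracy bound is of the type proved by Zhang \cite{Zhang}, and its last step is related to the analysis of Gibbs learners in \cite{Aminian}. The intuition that a model loses the tail of its training distribution appears in work on model collapse \cite{Dohmatob}.

\section{Model}

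\paragraph{Overview}
A content firm (\emph{Firm}) announces what kind of information it will share. A platform (\emph{GenAI}) then orders records from experts. Finally, GenAI trains on everything it has received, and users turn to Firm to the extent that GenAI's predictions are poor.

\paragraph{Notations}
A \emph{learning problem} consists of a prior $\pi$ over states $\theta$ and a jointly measurable family of positive densities $p_\theta$ over records. All spaces are standard Borel. Given $\theta$, the experts' records $Y_1,Y_2,\dots$ are i.i.d.\ with density $p_\theta$. We write $Y^x=(Y_1,\dots,Y_x)$ and $D(\theta,\theta')=\KL(p_\theta\|p_{\theta'})$, which we assume to be finite.

A \emph{sharing policy} is a signal $S$ about $\theta$ that is independent of the experts' records given $\theta$. It is \emph{computed from $M$ records} if it is a randomized function of $M$ further i.i.d.\ records held by Firm. Sharing nothing is denoted by $\emptyset$. The policy in our main theorem is computed from records. Our upper bounds hold even if Firm knows $\theta$.

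\paragraph{Traffic Function}
GenAI predicts a fresh record by its posterior predictive distribution. Firm's traffic is an increasing affine function of GenAI's expected cross-entropy. After absorbing constants into the utilities, it equals the excess loss
\[
T_S(x)=\E\,\KL\big(p_\theta\,\|\,p(\cdot\mid S,Y^x)\big)=I(\theta;Y_{x+1}\mid S,Y^x),
\]
where $I$ denotes mutual information. We call $T=T_\emptyset$ the \emph{learning curve}, and assume that $T(0)<\infty$. The posterior predictive minimizes the expected loss among all predictors. Hence $T_S$ is nonincreasing and $T_S\le T$, and $T_S(x)\ge T(x+M)$ if $S$ is computed from $M$ records. The chain rule gives $T(x)-T_S(x)=I(S;Y_{x+1}\mid Y^x)$. Together with data processing, it also gives
\begin{equation}\label{eq:chain}
I_n:=I(\theta;Y^n)=\sum_{x<n}T(x),\qquad \sum_{x\ge M}\big(T(x)-T_S(x)\big)\le I(S;\theta\mid Y^M).
\end{equation}

\paragraph{Timing and Utilities}
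Firm chooses a policy $S$ from a finite menu that contains $\emptyset$. GenAI observes this choice and orders $x\in\{0,1,2,\dots\}$ records at a price $c>0$ each. If $S\neq\emptyset$, GenAI makes an exogenous transfer $m\in\mathbb R$ to Firm, so $m<0$ means that Firm pays. The utilities of Firm and GenAI are
\[
U=r^f\,T_S(x)+m\mathbf 1_{S\ne\emptyset},\qquad V=r^g\big(1-T_S(x)\big)-cx-m\mathbf 1_{S\ne\emptyset},
\]
with $r^f,r^g>0$. We normalize $r^g=1$. A small $c$ thus describes a market that is large relative to the price of one record.

\paragraph{Solution Concept}
We use subgame perfect equilibrium (SPE). As in \cite{TMTB}, GenAI breaks ties toward the smaller order. Let $x_S(c)$ be the least minimizer of $T_S(x)+cx$, and define GenAI's \emph{final loss} and \emph{total cost} by
\[
L_S(c)=T_S(x_S(c)),\qquad W_S(c)=L_S(c)+c\,x_S(c).
\]
For $S=\emptyset$ we write $x_0(c)$, $L(c)$ and $W(c)$. The \emph{harm ratio} is $H(c)=\sup_S L_S(c)/L(c)$, where the supremum is over all policies.

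\paragraph{Model Assumptions}
Our main theorem rests on three assumptions.
\begin{itemize}[leftmargin=*]
\item \textbf{GenAI orders before it trains.} The order depends on the policy, but not on the realization of $S$ or of the expert records. This is part of the timing above, and describes a data contract signed in advance.
\item \textbf{Scaling law with exponent $\beta$.} The curve $T$ is positive, and $T(\lfloor tx\rfloor)/T(x)\to t^{-\beta}$ as $x\to\infty$ for every $t>0$. This covers $T(x)\sim Ax^{-\beta}$, with or without logarithmic factors.
\item \textbf{Light tails with constant $\kappa\ge1$.} For all $\theta,\theta'$ and $\lambda\in[0,1]$,
\begin{equation}\label{eq:tail}
\E_{Y\sim p_\theta}\big[(p_{\theta'}(Y)/p_\theta(Y))^\lambda\big]\le\exp\big(-\lambda(1-\kappa\lambda)D(\theta,\theta')\big).
\end{equation}
\end{itemize}
Condition \eqref{eq:tail} does not involve the prior. Appendix \ref{app:tails} verifies it in two settings. The first is next-token prediction with a known distribution of contexts and token probabilities of at least $e^{-B}$, where $\kappa=1+B/2$. The second is the \emph{Gaussian sequence model}, where $\kappa=1$. There $\theta\in\ell^2$ has any prior with $\E\|\theta\|^2<\infty$, and a record is $\theta+\xi$ for a sequence $\xi$ of independent standard normal variables.

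\begin{example}
Consider the Gaussian sequence model with independent $\theta_j\sim N(0,j^{-2})$, for which $T(x)\sim\frac\pi4x^{-1/2}$. The following values for small $c$ come from Appendix \ref{app:gauss}.
\begin{enumerate}[noitemsep,leftmargin=*]
\item \textbf{No Data Sharing:} GenAI's final loss is about $1.07c^{1/3}$, and its total cost is about $1.61c^{1/3}$.
\item \textbf{Raw Records:} Firm shares at most $x_0(c)$ records. GenAI buys the remainder, and its loss is unchanged.
\item \textbf{A Summary:} Firm shares suitably noisy values of the leading coordinates. GenAI buys nothing, and its loss and total cost are both about $1.14c^{1/3}$. Both players gain, and the predictions become worse.
\end{enumerate}
\end{example}

\section{Equilibrium Characterization}\label{sec:eq}

Firm ranks nonempty policies by the final loss that they induce. To understand this loss, we measure what a policy saves GenAI in units of records. The \emph{worth} of $S$ at price $c$ is
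\[
\Delta_S(c)=\frac{W(c)-W_S(c)}{c}.
\]
All proofs for this section appear in Appendix \ref{app:eq}.

\begin{lemma}\label{lem:env}
For every policy $S$, the order $x_S$ is nonincreasing and the loss $L_S$ is nondecreasing in the price. For $0<c'<c$,
\begin{equation}\label{eq:env}
\Delta_S(c)-\Delta_S(c')=\int_{c'}^{c}\frac{L_S(u)-L(u)}{u^2}\,du,\qquad
c\Delta_S(c)-c'\Delta_S(c')=\int_{c'}^{c}\big(x_0(u)-x_S(u)\big)\,du.
\end{equation}
Moreover $\Delta_S\ge0$, and $\Delta_S\le M$ if $S$ is computed from $M$ records.
\end{lemma}

Thus a policy raises GenAI's loss where its worth falls as records become cheaper. Raw records never have this property.

\begin{observation}\label{obs:raw}
If $S$ consists of a fixed number of raw records, then $L_S(c)\le L(c)$ for every $c$.
\end{observation}

We therefore look for a policy whose worth declines. In a general learning problem there are no leading coordinates to reveal, so we let a learning algorithm decide what to keep.

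\begin{definition}
Let $n,\mu$ be positive integers, and let $Z=(Z_1,\dots,Z_{\mu n})$ be records held by Firm. The \emph{tempered model} $S_{n,\mu}$ is one parameter drawn from
\[
q_Z(d\theta')\ \propto\ \pi(d\theta')\prod_{j=1}^{\mu n}p_{\theta'}(Z_j)^{1/\mu}.
\]
\end{definition}

This model is trained on $\mu n$ records but regularized as if it had seen only $n$. It is accurate, and yet it adds little to the knowledge of a learner that has $\mu n$ records of its own.

\begin{lemma}\label{lem:model}
Assume light tails with constant $\kappa$, and let $\mu\ge4\kappa$. Then $S=S_{n,\mu}$ satisfies
\[
T_S(0)\le\frac{6\kappa I_n}{n}\qquad\text{and}\qquad\sum_{x\ge\mu n}\big(T(x)-T_S(x)\big)\le\frac{16\kappa^2I_n}{\mu}.
\]
\end{lemma}

Under a scaling law with $\beta<1$, the information $I_n$ is of order $nT(n)$. The first bound then shows that the model is worth order $n$ records at some price. We prove that if the model never raised the loss, this worth would persist and would leave an area of order at least $nT(\mu n)\asymp I_n\mu^{-\beta}$ between $T$ and $T_S$ beyond $\mu n$. The second bound allows only order $I_n\mu^{-1}$. For large $\mu$ these are incompatible, which gives our main result.

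\begin{theorem}\label{thm:main}
For every $\beta\in(0,1)$ and $\kappa\ge1$ there are $\delta>0$, $K>1$ and an integer $\mu$ with the following property. Take any learning problem that has light tails with constant $\kappa$ and obeys a scaling law with exponent $\beta$. For every sufficiently small $\bar c$, there are an integer $n$ and an interval $[c^*,(1+\delta)c^*]\subset[\bar c/K,\bar c]$ on which the tempered model $S=S_{n,\mu}$ satisfies
\[
L_S(c)\ge(1+\delta)L(c)\qquad\text{and}\qquad\mu n\le K\,x_0(c).
\]
\end{theorem}

How small $\bar c$ must be depends on the problem, but $\delta$, $K$ and $\mu$ do not. The proof gives explicit constants. We have not optimized them, and the resulting $\delta$ is very small.

\section{Economic Implications of Data Sharing}

We now return to the transfer between the players. Proofs for this section and the next appear in Appendix \ref{app:rest}.

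\paragraph{Costly Data Sharing}
Whether Firm pays depends on the form in which it can share.

\begin{proposition}\label{prop:costly}
If the menu offers only raw records and $m<0$, then Firm shares nothing. Suppose instead that $S$ and $c$ are as in Theorem \ref{thm:main}, that the menu contains $S$, and that $-\delta r^fL(c)<m<0$. Then in every SPE Firm pays to share, both players are strictly better off than without sharing, and GenAI's final loss is at least $(1+\delta)L(c)$.
\end{proposition}

The agreement is Pareto improving for the two players, so GenAI need not be obliged to accept it. The losses fall on the experts, who sell less, and on GenAI's users.

\paragraph{Maximal Willingness to Pay}
Firm's willingness to pay is $r^f(H(c)-1)L(c)$. A natural yardstick is GenAI's \emph{expert bill} $c\,x_0(c)$, which is asymptotic to $\beta L(c)$ (Lemma \ref{lem:base}). At the prices of Theorem \ref{thm:main}, Firm would pay at least a constant fraction of $r^f$ times this bill. In some problems the fraction approaches one.

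\begin{proposition}\label{prop:ceiling}
Under a scaling law with exponent $\beta\in(0,1)$, we have $\limsup_{c\to0}H(c)\le1+\beta$. For every such $\beta$, there is a problem with this exponent and bounded likelihood ratios in which $H(c)\to1+\beta$.
\end{proposition}

\section{Sensitivity Analysis}

We first examine how the harm varies with the exponent in a family that can be solved exactly.

\begin{proposition}\label{prop:gauss}
Let $\beta\in(0,1)$. The Gaussian sequence model with independent $\theta_j\sim N(0,j^{-1/(1-\beta)})$ obeys a scaling law with exponent $\beta$, and
\[
\lim_{c\to0}H(c)=\left[\Big(\frac{1+\beta}{2}\Big)^{\beta}\frac{\sin\pi\beta}{\pi\beta(1-\beta)}\right]^{1/(1+\beta)}>1.
\]
\end{proposition}

The limit is about $1.057$ at $\beta=0.28$ and $1.067$ at $\beta=1/2$. In the first case, the added loss is about a fifth of the expert bill. Next, we show that the restrictions on the exponent and on the price in Theorem \ref{thm:main} are both needed.

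\begin{proposition}\label{prop:limits}
In the Gaussian sequence model:
\begin{enumerate}[noitemsep,leftmargin=*]
\item A standard Gaussian prior on finitely many coordinates gives a scaling law with exponent $1$, and $H(c)\to1$ as $c\to0$.
\item For every $\beta\in(0,1)$, there is a prior with $T(x)\sim\frac12x^{-\beta}$ and $\liminf_{c\to0}H(c)=1$.
\end{enumerate}
\end{proposition}

A scaling law therefore guarantees that harmful prices recur at every scale, but it does not determine which prices they are.

\section{Conclusions and Future Work}

For a Bayesian competitor with light-tailed likelihood ratios that orders its data in advance, a scaling law with exponent in $(0,1)$ implies costly data sharing at recurring intervals of expert prices. The form of the shared information is decisive. Raw records cannot lower the competitor's quality, while a model trained on the same records can. An obligation to share data and an obligation to share models can therefore have opposite effects on users.

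Several questions remain. First, our theorem does not cover a competitor that inspects the model before ordering, or that buys sequentially. The model could then also tell it when to stop. Second, there is a wide gap between our universal $\delta$ and the values in the solved examples. Third, we do not know whether light tails are necessary. Finally, the identities \eqref{eq:env} hold for non-Bayesian learners too. They suggest an experiment: measure how many records a teacher model is worth to students of increasing size, and check whether that number falls.

\appendix

\section{Learning Problems with Light Tails}\label{app:tails}

Let $\ell=\log(p_{\theta'}(Y)/p_\theta(Y))$ with $Y\sim p_\theta$, and write $D=D(\theta,\theta')$. Then $\E\ell=-D$ and $\E(e^\ell-1-\ell)=D$.

Suppose that $|\ell|\le B$, as in next-token prediction with probabilities of at least $e^{-B}$. For $u\ge0$, the power series gives $e^{\lambda u}-1-\lambda u\le\lambda^2(e^u-1-u)$. For $u<0$,
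\[
e^{\lambda u}-1-\lambda u\le\lambda^2u^2/2\le\lambda^2(1+|u|/2)(e^u-1-u),
\]
where the last step is the inequality $e^{-|u|}\ge(2-|u|)/(2+|u|)$. Hence $\E e^{\lambda\ell}\le1-\lambda D+\lambda^2(1+B/2)D$, which implies \eqref{eq:tail} with $\kappa=1+B/2$.

In the Gaussian sequence model, densities are taken with respect to the law of $\xi$. We have $D=\frac12\|\theta-\theta'\|^2$ and $\ell\sim N(-D,2D)$, so \eqref{eq:tail} holds with equality for $\kappa=1$.

\section{Complete Equilibrium Analysis}\label{app:eq}

\subsection{GenAI's best response}

\begin{proof}[Proof of Lemma \ref{lem:env}]
Adding the optimality inequalities at $c$ and $c'$ gives $(c-c')(x_S(c)-x_S(c'))\le0$. This proves both monotonicity claims. On $[c',c]$, only orders $x\le T(0)/c'$ can be optimal. Thus $W_S$ is a minimum of finitely many affine functions, and $W_S'=x_S$ outside a finite set. It follows that $(W_S(u)/u)'=-L_S(u)/u^2$ outside that set. Integrating these two derivatives for $S$ and for $\emptyset$ gives \eqref{eq:env}. The inequality $T_S\le T$ gives $\Delta_S\ge0$. If $S$ is computed from $M$ records, then $W(c)\le T(x_S+M)+c(x_S+M)\le W_S(c)+cM$.
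\end{proof}

\begin{proof}[Proof of Observation \ref{obs:raw}]
With $k$ raw records, GenAI's total $y=k+x$ is the least minimizer of $T(y)+cy$ over $y\ge k$. If $k\le x_0(c)$, then $y=x_0(c)$. Otherwise $y\ge k>x_0(c)$. In both cases $T(y)\le L(c)$.
\end{proof}

We will parametrize prices by the order that they induce without sharing. For $v>0$ and $t\ge0$, let
\[
\gamma(v)=\beta v^{-1-\beta},\qquad c_n(v)=\gamma(v)\frac{T(n)}{n},\qquad f_n(t)=\frac{T(\lfloor nt\rfloor)}{T(n)}.
\]

\begin{lemma}\label{lem:base}
Assume a scaling law with exponent $\beta>0$. Then, locally uniformly in $v\in(0,\infty)$,
\[
f_n(v)\to v^{-\beta},\qquad x_0(c_n(v))/n\to v,\qquad L(c_n(v))/T(n)\to v^{-\beta}.
\]
In particular, $c\,x_0(c)\sim\beta L(c)$ as $c\to0$.
\end{lemma}

\begin{proof}
The functions $f_n$ are monotone and converge pointwise to a continuous limit, so they converge locally uniformly. The point $x_0(c_n(v))/n$ minimizes $f_n(t)+\gamma(v)t$ over real $t\ge0$, and the minimum is at most $1+\gamma(v)$. For $v$ in a compact set and $n$ large, the minimizers therefore lie in a compact subset of $(0,\infty)$. The limit function $t^{-\beta}+\gamma(v)t$ has the unique minimizer $t=v$, which gives the other two limits. Finally, $T(n)/n$ decreases to zero with successive ratios tending to one. Every small $c$ thus equals $c_n(v)$ for some large $n$ and some $v\in[1,2]$.
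\end{proof}

\subsection{Proof of Lemma \ref{lem:model}}

Put $\alpha=1/\mu$ and $M=\mu n$, so that $\kappa\alpha\le1/4$. Inside integrals over $\theta'$, we write $D$ for $D(\theta,\theta')$. Define
\[
F=F(\theta)=-\log\int e^{-nD}d\pi\ \ge0.
\]

\paragraph{Step 1: $\E F\le4\kappa I_n$.}
Let $i(\cdot)$ be the logarithm of the density, with respect to $\pi$, of the posterior given $Y^n$. Draw $\tilde\theta$ from this posterior. The pairs $(\tilde\theta,Y^n)$ and $(\theta,Y^n)$ have the same law, so $i(\tilde\theta)$ and $i(\theta)$ both have the finite mean $I_n$. Take $\lambda=1/(2\kappa)$. Integrating over $\tilde\theta$, and then using \eqref{eq:tail} and Jensen's inequality, we get
\[
\E\big[e^{\lambda(i(\tilde\theta)-i(\theta))-i(\tilde\theta)}\mid\theta\big]
=\int\big(\E_{p_\theta}(p_{\theta'}/p_\theta)^\lambda\big)^n\,\pi(d\theta')
\le\int e^{-nD/(4\kappa)}d\pi\le e^{-F/(4\kappa)}.
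\]
Take logarithms, apply Jensen's inequality on the left, and average over $\theta$. This gives $-I_n\le-\E F/(4\kappa)$.

\paragraph{Step 2: the model as a small random tilt.}
Define a probability measure $\bar q$, a centered function $X_Z$, and its log-partition function by
\[
d\bar q=e^{F-nD}d\pi,\qquad X_Z(\theta')=MD+\sum_{j\le M}\log\frac{p_{\theta'}(Z_j)}{p_\theta(Z_j)},\qquad\chi_Z(\lambda)=\log\int e^{\lambda X_Z}d\bar q.
\]
These objects depend on $\theta$, although $q_Z$ does not. Since $\alpha M=n$,
\begin{equation}\label{eq:tilt}
dq_Z=e^{\alpha X_Z-\chi_Z(\alpha)}\,d\bar q.
\end{equation}
For fixed $\theta$ and $\theta'$ we have $\E X_Z=0$ and $\E|X_Z|\le2M(D+1)$. By \eqref{eq:tail}, $\E e^{\lambda X_Z}\le e^{\kappa\lambda^2MD}$ for $\lambda\in[0,1]$. Hence, by Jensen's inequality,
\[
\E\big[e^{\chi_Z(2\alpha)}\mid\theta\big]\le e^{F}\int e^{-(1-4\kappa\alpha)nD}d\pi\le e^{4\kappa\alpha F}.
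\]
Convexity gives $\alpha\int X_Z\,d\bar q\le\chi_Z(\alpha)\le\frac12\chi_Z(2\alpha)$. The left side is integrable with mean zero, because $n\int D\,d\bar q=F-\KL(\bar q\|\pi)\le F$. So $\chi_Z(\alpha)$ and $\chi_Z(2\alpha)$ are integrable, and
\begin{equation}\label{eq:chi}
\E\chi_Z(\alpha)\ge0,\qquad\E\chi_Z(2\alpha)\le4\kappa\alpha\,\E F.
\end{equation}

\paragraph{Step 3: accuracy.}
By Jensen's inequality and \eqref{eq:tilt},
\[
n(1-\kappa\alpha)\int D\,dq_Z\le\log\int e^{n(1-\kappa\alpha)D}dq_Z=F-\chi_Z(\alpha)+\log\int e^{\alpha X_Z-\kappa\alpha nD}d\pi.
\]
The last integral has expectation at most one. Therefore $\frac34n\,\E D(\theta,S)\le\E F\le4\kappa I_n$. GenAI can predict with $p_S$, so $T_S(0)\le\E D(\theta,S)\le6\kappa I_n/n$.

\paragraph{Step 4: a large learner can almost reproduce the model.}
Write $Y=Y^M$, and let $q_Y$ be the distribution obtained by training on $Y$ instead of $Z$. By data processing and the variational upper bound on mutual information,
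\[
I(S;\theta\mid Y)\le I(S;Z\mid Y)\le\E\,\KL(q_Z\|q_Y)
=\E\big[\alpha X_Z(S)-\alpha X_Y(S)-\chi_Z(\alpha)+\chi_Y(\alpha)\big].
\]
The last two terms have equal means and cancel. Given $\theta$, the sample $Y$ is independent of $S$, and $\E D(\theta,S)<\infty$ by Step 3. Hence $X_Y(S)$ is integrable with mean zero. Finally,
\[
\alpha\int X_Z\,dq_Z\le\log\int e^{\alpha X_Z}dq_Z=\chi_Z(2\alpha)-\chi_Z(\alpha).
\]
By \eqref{eq:chi} and Step 1, $I(S;\theta\mid Y)\le16\kappa^2\alpha I_n$. The second claim now follows from \eqref{eq:chain}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Constants.}
Let
\[
a=\frac{12\kappa}{1-\beta},\qquad b=\frac{32\kappa^2}{1-\beta},\qquad v_1=a^{-1/\beta}<1.
\]
Since $\beta<1$, we can fix an integer $\mu\ge4\kappa$ with
\begin{equation}\label{eq:mu}
\frac b\mu<\frac{\beta v_1}{16}\,\mu^{-\beta}.
\end{equation}
Set
\[
v_2=4\mu,\quad v_3=\frac{4\mu v_2}{v_1},\quad\varepsilon=\frac{\beta^2v_1}{24v_2},\quad\eta=\frac{2\varepsilon}\beta<\frac12,\quad\delta=\frac\varepsilon3,\quad K=4\Big(\frac{v_3}{v_1}\Big)^{1+\beta}.
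\]
All of these depend only on $\beta$ and $\kappa$. Below, $o(1)$ refers to $n\to\infty$.

\paragraph{Rescaling.}
Let $S=S_{n,\mu}$ and $g_n(t)=T_S(\lfloor nt\rfloor)/T(n)$. Under a scaling law with $\beta<1$, Karamata's theorem \cite{BGT} states that $\sum_{x<n}T(x)\sim nT(n)/(1-\beta)$. Thus $I_n\le2nT(n)/(1-\beta)$ for large $n$. By Lemma \ref{lem:model}, and because $S$ is computed from $\mu n$ records,
\begin{equation}\label{eq:g}
g_n(0)\le a,\qquad f_n(t+\mu)\le g_n(t)\le f_n(t),\qquad\mathcal A:=\int_\mu^\infty(f_n-g_n)\,dt\le\frac b\mu.
\end{equation}
At the price $c_n(v)$, write $t_S(v)=x_S/n$, $\ell_S(v)=L_S/T(n)$ and $w(v)=\Delta_S/n$. We claim that for all large $n$, some $v^*\in[v_1,v_3]$ satisfies $\ell_S(v^*)>(1+\varepsilon)(v^*)^{-\beta}$. Suppose instead that, for infinitely many $n$,
\begin{equation}\label{eq:noharm}
\ell_S(v)\le y(v):=(1+\varepsilon)v^{-\beta}\qquad\text{for all }v\in[v_1,v_3].
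\end{equation}
We work along these $n$.

\paragraph{Step 1: the model has substantial worth.}
At the price $c_n(v_1)$, Lemma \ref{lem:base} gives $W/T(n)\to(1+\beta)a$, while $W_S/T(n)\le g_n(0)\le a$. Since $\gamma(v_1)=\beta a/v_1$, we get $w(v_1)\ge v_1-o(1)$.

\paragraph{Step 2: the worth persists.}
By the first identity in \eqref{eq:env}, Lemma \ref{lem:base} and \eqref{eq:noharm},
\[
w(v_1)-w(v_2)=\int_{v_1}^{v_2}\big(\ell_S(v)-v^{-\beta}\big)\frac{1+\beta}{\beta}v^\beta\,dv+o(1)\le\frac{2\varepsilon v_2}{\beta}+o(1).
\]

\paragraph{Step 3: GenAI orders fewer records.}
Let $\nu(dv)=|\gamma'(v)|\,dv=\beta(1+\beta)v^{-2-\beta}dv$. By the second identity in \eqref{eq:env} and Lemma \ref{lem:base},
\[
\int_{v_2}^{v_3}\big(v-t_S(v)\big)\,\nu(dv)=\gamma(v_2)w(v_2)-\gamma(v_3)w(v_3)+o(1).
\]
We have $w(v_3)\le\mu$ by Lemma \ref{lem:env}. Also $\gamma(v_3)\le\gamma(v_2)v_2/v_3$ and $\int_{v_2}^\infty v\,\nu(dv)\le2v_2\gamma(v_2)/\beta$. Using Steps 1 and 2,
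\begin{equation}\label{eq:fewer}
\int_{v_2}^{v_3}\big((1-\eta)v-t_S(v)\big)\,\nu(dv)
\ge\gamma(v_2)\Big[v_1-\frac{2\varepsilon v_2}\beta-\frac{\mu v_2}{v_3}-\frac{4\varepsilon v_2}{\beta^2}\Big]-o(1)
\ge\frac{\gamma(v_2)v_1}2-o(1).
\end{equation}
The last step holds because $\mu v_2/v_3=v_1/4$ and $6\varepsilon v_2/\beta^2=v_1/4$.

\paragraph{Step 4: the area is too large.}
The quantity $\mathcal A$ is the area of the region $\{(t,y):t\ge\mu,\ g_n(t)\le y<f_n(t)\}$. We bound its horizontal slice at height $y(v)$ for $v\in[v_2,v_3]$. Since $(1-\eta)^{-\beta}\ge1+2\varepsilon$, for large $n$ we have, uniformly in $v$,
\[
f_n(t_S(v)+\mu)\le g_n(t_S(v))=\ell_S(v)\le y(v)<f_n((1-\eta)v).
\]
As $f_n$ is nonincreasing, this implies $t_S(v)+\mu>(1-\eta)v\ge2\mu$, and so $t_S(v)>\mu$. By the monotonicity of $f_n$ and $g_n$, the slice contains every $t$ with $t_S(v)\le t\le(1-\eta)v$. Moreover $|y'(v)|\,dv\ge\frac{v_2}2\nu(dv)$ for $v\ge v_2$. Hence \eqref{eq:fewer} gives
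\[
\mathcal A\ge\frac{v_2}2\int_{v_2}^{v_3}\big((1-\eta)v-t_S(v)\big)_+\,\nu(dv)
\ge\frac{v_2\gamma(v_2)v_1}4-o(1)\ge\frac{\beta v_1}{16}\mu^{-\beta}-o(1).
\]
This contradicts \eqref{eq:mu} and \eqref{eq:g}, and proves the claim.

\paragraph{Step 5: the interval of prices.}
Given a small $\bar c$, take the least $n$ with $2c_n(v_1)\le\bar c$. Then $n$ is large and $c_n(v_1)\ge\bar c/4$. Put $c^*=c_n(v^*)$. We have $c^*\ge c_n(v_3)\ge\bar c/K$ and $(1+\delta)c^*\le2c_n(v_1)\le\bar c$. For $c\in[c^*,(1+\delta)c^*]$, Lemmas \ref{lem:env} and \ref{lem:base} give
\[
L_S(c)>(1+\varepsilon)(v^*)^{-\beta}T(n),\qquad L(c)\le\big((1+\delta)^{\beta/(1+\beta)}+o(1)\big)(v^*)^{-\beta}T(n).
\]
Since $(1+\delta)^2\le1+\varepsilon$, it follows that $L_S(c)\ge(1+\delta)L(c)$ for large $n$. Finally, $x_0(c)\ge x_0(2c_n(v_1))\ge nv_1/2$ for large $n$, and $Kv_1/2\ge\mu$. This completes the proof. \qed

\section{Omitted Proofs}\label{app:rest}

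\subsection{Proof of Proposition \ref{prop:costly}}

The first claim follows from Observation \ref{obs:raw}. For the second, $r^fL_S(c)+m>r^fL(c)$, so Firm strictly prefers $S$ to $\emptyset$. All nonempty policies carry the same transfer. Firm's equilibrium choice $S'$ is therefore nonempty and satisfies $L_{S'}(c)\ge L_S(c)$. GenAI obtains $1-W_{S'}(c)-m>1-W(c)$. \qed

\subsection{Proof of Proposition \ref{prop:ceiling}}

Every policy satisfies $L_S\le W_S\le W$, and $W\sim(1+\beta)L$ by Lemma \ref{lem:base}. This proves the upper bound.

For sharpness we use parity tasks with Zipf frequencies, in the spirit of \cite{Michaud}. The state is a sequence of independent uniform vectors $\theta_j\in\mathbb F_2^j$. A record consists of a topic $j$ drawn with probability $\nu_j\propto j^{-(1+\beta)/(1-\beta)}$, a uniform vector $X\in\mathbb F_2^j$, and the bit $\langle X,\theta_j\rangle$ flipped with probability $1/4$. All likelihood ratios are at most $3$. Let $C$ be the capacity, in nats, of this binary channel, and let $u_j=j\log2/C$.

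Let $r_j(u)\le C$ be the excess loss on topic $j$ after $u$ records of that topic. It is nonincreasing in $u$, and $\sum_ur_j(u)\le j\log2=Cu_j$ by \eqref{eq:chain}. Random linear codes have vanishing error probability at every rate below capacity \cite{Elias}. By Fano's inequality, for every $\epsilon>0$ we thus have $\sum_{u<(1+\epsilon)u_j}r_j(u)\ge(1-o(1))Cu_j$ as $j\to\infty$. By monotonicity, for every $\epsilon>0$, it follows that $r_j(u)\to C$ uniformly for $u\le(1-\epsilon)u_j$, and $r_j(u)\to0$ uniformly for $u\ge(1+\epsilon)u_j$.

Now $T(x)=\sum_j\nu_j\E r_j(N_j)$ with $N_j\sim\mathrm{Bin}(x,\nu_j)$. Let $J=J(x)\propto x^{(1-\beta)/2}$ be the real solution of $x\nu_J=u_J$. Since $r_j(u)\le j\log2/(u+1)$, topic $j$ contributes at most $j\log2/x$. The topics $j\le\epsilon J$ therefore contribute $O(\epsilon^2x^{-\beta})$. By Chebyshev's inequality, $\E r_j(N_j)\to0$ uniformly for $\epsilon J\le j\le(1-\epsilon)J$, and $\E r_j(N_j)\to C$ uniformly for $j\ge(1+\epsilon)J$. The remaining topics have probability $O(\epsilon x^{-\beta})$. Letting $\epsilon\to0$, we obtain, for some $A>0$,
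\[
T(x)\sim\sum_{j>J(x)}\nu_j\E r_j(N_j)\sim C\sum_{j>J(x)}\nu_j\sim Ax^{-\beta}.
\]

Let $S$ reveal $\theta_j$ for all $j\le J(z)$, where $z$ is a large integer. The last display and monotonicity give $T_S(x)=(1+o(1))T(\max\{x,z\})$ uniformly in $x$ as $z\to\infty$. Choose $z$ so that $T(z)\sim(1-\epsilon)W(c)$. Ordering nothing then has total cost $(1-\epsilon+o(1))W(c)$, while every order $x\ge z$ has total cost at least $(1-o(1))W(c)$. Hence $x_S<z$ and $L_S\sim(1-\epsilon)(1+\beta)L$. Since $\epsilon$ is arbitrary, $H(c)\to1+\beta$. \qed

\subsection{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

We use the I-MMSE identity \cite{GSV}. If $\vartheta\in\mathbb R^d$ is square integrable and $e(t)$ is the least mean squared error in estimating it from $\sqrt t\,\vartheta+\xi$, then $I(\vartheta;\sqrt t\,\vartheta+\xi)=\frac12\int_0^te(s)\,ds$.

\begin{lemma}\label{lem:seq}
In the Gaussian sequence model with any prior, let $q_j(x)=\E\,\mathrm{Var}(\theta_j\mid S,Y^x)$. Then
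\begin{equation}\label{eq:sand}
\tfrac12\textstyle\sum_jq_j(x+1)\le T_S(x)\le\tfrac12\sum_jq_j(x).
\end{equation}
The numbers $q_j=q_j(x_S(c)+1)\le\mathrm{Var}\,\theta_j$ satisfy $L_S(c)\le\frac12\sum_jq_j+c$ and $\sum_jq_j^2\le(2+o(1))c$ as $c\to0$, uniformly in $S$.
\end{lemma}

\begin{proof}
The upper bound in \eqref{eq:sand} is the loss from plugging in the posterior mean. For the lower bound, condition on $(S,Y^x)$ and apply the I-MMSE identity to the first $d$ coordinates of $\theta$ and $Y_{x+1}$. Since $e$ is nonincreasing and further conditioning only lowers the error, $T_S(x)\ge\frac12\sum_{j\le d}q_j(x+1)$. Let $d\to\infty$.

Taking a weighted average of the current estimate and the mean of $s$ new records shows that $q_j(x+s)\le q_j(x)/(1+sq_j(x))$. In particular $T(x)\to0$, and so $W(c)\to0$. GenAI does not gain from $s+1$ additional records. Hence, for every $s\ge0$,
\[
\frac12\sum_jq_j\le L_S(c)\le\frac12\sum_j\frac{q_j}{1+sq_j}+c(s+1).
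\]
The case $s=0$ is the bound on $L_S$. For $s\ge1$, rearranging and using $q_j\le2W(c)$ gives $\sum_jq_j^2\le2c(1+1/s)(1+2sW(c))$. Take $s=\lceil W(c)^{-1/2}\rceil$.
\end{proof}

Now let $\sigma_j^2=j^{-1/(1-\beta)}$. Comparing the sum with an integral,
\[
T(x)=\frac12\sum_j\log\Big(1+\frac{\sigma_j^2}{1+x\sigma_j^2}\Big)\sim\frac A2x^{-\beta},\qquad A=\int_0^\infty\frac{du}{1+u^{1/(1-\beta)}}=\frac{\pi(1-\beta)}{\sin\pi\beta}.
\]
By Lemma \ref{lem:base}, $L\sim\frac A2x_0^{-\beta}$ and $c\sim\frac{\beta A}2x_0^{-1-\beta}$. Put $z_j=\min\{\sigma_j^2,\tau\}$, where $\tau$ solves $\sum_jz_j^2=2c$. As $c\to0$,
\[
\sum_jz_j\sim\frac{\tau^\beta}\beta,\qquad c\sim\frac{\tau^{1+\beta}}{1+\beta}.
\]

\emph{Lower bound.} Let $S$ reveal each $\theta_j$ with $\sigma_j^2>\tau$, with independent Gaussian noise that leaves posterior variance $\tau$. Each additional record lowers $T_S$ by at most $\frac12\sum_jz_j^2=c$. So GenAI orders nothing, and $L_S=\frac12\sum_j\log(1+z_j)\sim\frac12\sum_jz_j$.

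\emph{Upper bound.} The function $q-q^2/(2\tau)$ is maximized over $[0,\sigma_j^2]$ at $z_j$. For every policy, Lemma \ref{lem:seq} therefore gives $\sum_jq_j\le\sum_jz_j+o(c)/\tau$. Since $2c\le\tau\sum_jz_j$ and $\tau\to0$, we get $L_S\le(\frac12+o(1))\sum_jz_j$.

Thus $H(c)\sim(\tau x_0)^\beta/(\beta A)$, where $(\tau x_0)^{1+\beta}\to(1+\beta)\beta A/2$. This is the stated formula. The limit exceeds one by Theorem \ref{thm:main}. \qed

\subsection{Proof of Proposition \ref{prop:limits}}

\paragraph{Part 1.}
With $d$ coordinates, $T(x)=\frac d2\log(1+\frac1{1+x})\sim\frac d{2x}$, and so $L(c)\sim\sqrt{cd/2}$ by Lemma \ref{lem:base}. Lemma \ref{lem:seq} and the Cauchy--Schwarz inequality give $L_S(c)\le(1+o(1))\sqrt{cd/2}$ uniformly in $S$.

\paragraph{Part 2.}
We build a prior that behaves like the one in Part 1 at a sparse sequence of prices. Its blocks are superposition codes, whose error curves are known \cite{BS}. We prove the version that we need.

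\begin{lemma}\label{lem:code}
Let $\psi:[0,\infty)\to(0,\infty)$ be continuous, nondecreasing and eventually constant, and let $\epsilon>0$. For all large $d$, there is a centered prior on $\mathbb R^d$ with $|e(t)(t+\psi(t))/d-1|\le\epsilon$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Replace $\psi$ by a close step function with values $1/P_0<\dots<1/P_N$ and small jumps at $0<s_1<\dots<s_N$. Let the state be the sum of an $N(0,P_NI_d)$ vector and $N$ independent layers. Layer $l$ is uniform on a codebook of $\lceil e^{d\rho_l}\rceil$ words drawn independently from $N(0,(P_{l-1}-P_l)I_d)$, where
\[
\rho_l=\frac12\log\frac{1+s_lP_{l-1}}{1+s_lP_l}.
\]
Averaged over the codebooks, the layers are independent Gaussian vectors. If $t>s_l$, then $\rho_l$ is below the capacity available to layer $l$ when earlier layers are known and the rest is treated as noise. By the random coding theorem for the Gaussian channel \cite{CT}, successive decoding recovers all layers with $s_l<t$ with probability tending to one. Estimating the remainder linearly then gives a squared error per coordinate that tends in probability to $1/(t+\psi(t))$, provided $t$ is not a jump point. Projecting the estimate onto the ball of radius $\sqrt{2dP_0}$, which contains the state with high probability, makes this error uniformly integrable.

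By Markov's inequality and a diagonal argument, we can fix codebooks for which decoding succeeds with probability tending to one at $\bar t=s_N+2$, and $\limsup_de(t)/d\le1/(t+\psi(t))$ at every rational $t\ge0$ other than the jumps. The I-MMSE identity and Fano's inequality give
\[
\frac1d\int_0^{\bar t}e(t)\,dt\to2\sum_l\rho_l+\log(1+\bar tP_N)=\int_0^{\bar t}\frac{dt}{t+\psi(t)}.
\]
Since $e$ is monotone, it follows that $e(t)/d\to1/(t+\psi(t))$ at all points of $[0,\bar t)$ other than the jumps. The jumps are small, so monotonicity gives the claim on $[0,s]$ with $s=s_N+1$. For $t\ge s$,
\[
\frac1{t+1/P_N}\le\frac{e(t)}d\le\frac1{t-s+d/e(s)}.
\]
The lower bound comes from revealing all layers, and the upper bound from a linear update of the estimate at $s$. Since $d/e(s)\to s+1/P_N$, the claim holds for all $t$. Centering the prior does not change $e$.
\end{proof}

\emph{One block.} Put $\zeta=\frac{1-\beta}{1+\beta}$ and $k=1-\zeta^2$. Then $k=\beta(1+\zeta)^2$ and $\sqrt{k\beta}=1-\zeta$. Define
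\[
\varphi(t)=\begin{cases}\zeta&t\le1,\\ t^{-\beta}-k/(t+\zeta)&t\ge1,\end{cases}\qquad h(t)=t^{-\beta}-\varphi(t),\qquad\psi(t)=\frac k{h(t)}-t.
\]
The weighted AM--GM inequality gives
\[
\frac{t+\zeta}{1+\zeta}\ge t^{(1+\beta)/2},\qquad(1-\zeta)t^{-(1+\beta)/2}+\zeta\ge t^{-\beta}.
\]
The first inequality says that $\varphi'\le0$ for $t\ge1$, and the second that $\psi'\ge0$ for $t\le1$. Also $\varphi(t)\sim t^{-\beta}$ as $t\to\infty$, $\psi(t)\sim kt^\beta$ as $t\to0$, and $\psi=\zeta$ on $[1,\infty)$. For $\eta\in(0,1)$, let $\omega(t)=\eta\,\varphi(t/\eta)^{-1/\beta}\ge t$. Then $\psi\circ\omega$ satisfies the hypotheses of Lemma \ref{lem:code}. As $\eta\to0$, uniformly in $t\ge0$,
\begin{equation}\label{eq:block}
\frac k{t+\psi(\omega(t))}\sim\eta^{-\beta}\varphi(t/\eta)-\varphi(t).
\end{equation}
Indeed, for $t\le\sqrt\eta$ we have $t\le\omega(t)\to0$, and both sides are asymptotic to $\omega(t)^{-\beta}$. For $t\ge\sqrt\eta$ we have $\omega(t)/t\to1$ uniformly, so the left side is asymptotic to $h(t)$. The right side equals $h(t)-\eta^{-\beta}h(t/\eta)$. Its second term is at most $k\eta^{1-\beta}/t$, which is negligible because $t\,h(t)\ge(1-\zeta)\eta^{(1-\beta)/2}$.

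\emph{The prior.} Choose $1=t_0<t_1<\cdots$ with $\eta_i=t_{i-1}/t_i\le1/2$. The state consists of independent blocks. Block $i$ has dimension $\lceil kt_i^{1-\beta}\rceil$ and carries the prior of Lemma \ref{lem:code} for $\psi\circ\omega$ with $\eta=\eta_i$, scaled by $t_i^{-1/2}$. The dimensions tend to infinity however the $\eta_i$ are chosen. We may therefore let $\eta_i\to0$ so slowly that the error in Lemma \ref{lem:code} also tends to zero. Finitely many initial blocks may be given Gaussian priors. By \eqref{eq:block}, the error curve of block $i$ is
\[
e_i(t)=(1+o(1))\big[t_{i-1}^{-\beta}\varphi(t/t_{i-1})-t_i^{-\beta}\varphi(t/t_i)\big]
\]
as $i\to\infty$, uniformly in $t\ge0$. The brackets telescope, and any fixed number of blocks contributes $O(1/t)$. Hence $\sum_ie_i(t)\sim t^{-\beta}$, and $T(x)\sim\frac12x^{-\beta}$ by \eqref{eq:sand}.

\emph{The exceptional prices.} Let $c_i=\frac\beta2t_i^{-1-\beta}$, so that $2L(c_i)\sim t_i^{-\beta}$ by Lemma \ref{lem:base}. The first $i$ blocks have total dimension $(1+o(1))kt_i^{1-\beta}$. Setting $t=0$ above shows that the later blocks have total variance $(1+o(1))\zeta t_i^{-\beta}$. Apply Lemma \ref{lem:seq}, using the Cauchy--Schwarz inequality on the first $i$ blocks and $q_j\le\mathrm{Var}\,\theta_j$ on the rest. Uniformly in $S$,
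\[
2L_S(c_i)\le\big(\sqrt{k\beta}+\zeta+o(1)\big)t_i^{-\beta}=(1+o(1))\,t_i^{-\beta}.
\]
Therefore $H(c_i)\to1$. \qed

\end{document}
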